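# A SHARP FREQUENCY DOMAIN ANALYSIS OF SIGN-GRADIENT ADVERSARIAL EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $l_2$ fast gradient attack has the spectrum of the input gradient, but the sign attack FGSM does not. We determine how much low-frequency concentration survives the sign in the worst case, for box-shaped cut-offs and $D$-dimensional signals of side $d$. If the gradient has no frequency above $N$, and $N\le M<d/2$, then FGSM has at least a fraction $[(1-\frac N{M+1})\cos^2\frac{\pi M}{d}]^D$ of its energy at frequencies up to $M$. This bound is asymptotically attained as $M\to\infty$ and $M/d\to0$, for every limiting ratio $N/M$. If a small fraction $\eta$ of the gradient's energy may lie above $N$, and $2N\le M\le d/4$, the worst-case fraction has order $\min\{1,\log(1/\eta)/N\}^D$. Finally, we construct one-dimensional gradients with Fourier amplitudes exactly $1/|k|$ whose sign has a constant fraction of its energy above frequency $d/4$. Each example is, up to scale, the input gradient of a two-layer network trained on one sample from zero initialization.

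## 1 INTRODUCTION

Gradient-based attacks are the standard way to generate adversarial examples. FGM (Miyato et al., 2016) moves the input along the gradient of the loss. FGSM (Goodfellow et al., 2014) and $l_\infty$ PGD (Madry et al., 2017) move it along the sign of the gradient.

Several works study these perturbations in the frequency domain. Yin et al. (2019) measured their spectra, and Ortega Caro et al. (2020) related high-frequency perturbations to local convolutions. Anonymous (n.d.), which we call the *source paper*, studied a two-layer network trained on an input with a power-law spectrum. It argued that the ratio of the low-frequency component (LFC) of the FGM perturbation increases during training. Its theorems concern $l_2$ attacks, and it left FGSM and $l_\infty$ PGD for future work.

The effect of the sign on a spectrum has also been studied outside machine learning. Van Vleck & Middleton (1966) computed it for Gaussian signals. Gotsman & Linial (1994) bounded the low-degree weight of a Boolean threshold function by correlating a polynomial with its own sign. In our setting that argument guarantees an LFC ratio only of order $N^{-D}$. Quantitative Sturm–Hurwitz theorems relate low-frequency content to the number of sign changes or the length of the zero set (Steinerberger, 2018a;b; Jiang, 2026). On the circle, counting sign changes and applying the Jackson inequality of Chernykh (1967) gives the bound $1-N/(M+1)$. Applied along each axis, this gives $1-DN/(M+1)$, which is vacuous for images once $N\ge(M+1)/2$.

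To our knowledge, the sharp bound for images was not known, nor was the effect of a small high-frequency component in the gradient. In this work we settle both for box-shaped cut-offs.

- For gradients band-limited to $N$, the worst-case LFC ratio of FGSM at cut-off $M\ge N$ is $(1-N/M)^D+o(1)$ when $1\ll M\ll d$.
- For gradients with LFC ratio at least $1-\eta$, with $\eta$ small and $2N\le M\le d/4$, we determine the worst case up to constants. A constant ratio for FGSM is guaranteed only when $\eta$ is exponentially small in $N$.
- For $D=1$, even the exact power law $1/|k|$ does not force the LFC ratio of FGSM to approach one as the cut-off grows.

These results show how far a theorem on the LFC ratio of FGM can be carried over to FGSM without further information about the gradient.

Section 2 gives the definitions and Section 3 states the results. Section 4 realizes the examples by training, and Section 5 concludes. The theorems are proved in the Appendix.

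## 2 BACKGROUND

### 2.1 PRELIMINARIES

**Notations.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A signal is a real function on the grid $G=\{2\pi u/d:0\le u<d\}^D\subset\mathbb T^D$, where $d$ is odd. The theory in the source paper has $D=1$, and single-channel images have $D=2$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_q$ use the uniform probability measure on $G$, and $\|\cdot\|=\|\cdot\|_2$. An unmarked integral is the average over $\mathbb T^D$. The positive constants $c,C$ depend only on $D$ and may change between occurrences.

**Discrete Fourier Transform.** Write $\hat g(k)=\langle g,e^{ik\cdot\theta}\rangle$ for $|k|:=\max_j|k_j|<d/2$. The low-pass filter $P_M$ keeps the frequencies $|k|\le M$, on the grid or on the torus. The LFC ratio is
$$\tau_M(g)=\|P_Mg\|^2/\|g\|^2 .$$
A trigonometric polynomial has degree at most $M$ if its frequencies satisfy $|k|\le M$. For $M<d/2$ we identify it with its restriction to $G$, which has the same $L^2$ norm.

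**Gradient-based adversarial attack.** Let $g\ne0$ be the gradient of the loss with respect to the input. The FGM perturbation is a multiple of $g$, and the FGSM perturbation is $\epsilon\operatorname{sgn}g$. We do not clip to a pixel range. To cover every convention at zeros, call $s:G\to[-1,1]$ *a sign of* $g$ if $sg=|g|$. Since $\|s\|\le1$, we have $\tau_M(s)\ge\|P_Ms\|^2$.

### 2.2 COMPARING THE SPECTRA OF FGM AND FGSM

The best guarantee for FGSM that follows from an LFC ratio $1-\eta$ for FGM is
$$\Lambda(N,M,\eta)=\inf\{\tau_M(s):\ g\neq0,\ \tau_N(g)\ge1-\eta,\ s\text{ a sign of }g\}.$$
The case $\eta=0$ occurs for the low-pass defense of the source paper. For any differentiable model $f$, the gradient of $x\mapsto f(P_Nx)$ has no frequency above $N$.

## 3 MAIN RESULTS

Section 3.1 treats band-limited gradients, Section 3.2 nearly band-limited gradients, and Section 3.3 the exact power law. Proofs are in Appendix A. Appendix B covers fixed points of $l_\infty$ PGD.

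### 3.1 THE SHARP LFC RATIO FOR BAND-LIMITED GRADIENTS

**Theorem 1 (The LFC ratio of FGSM).** *Let $0\le N\le M$ be integers. Every nonzero real trigonometric polynomial $p$ on $\mathbb T^D$ of degree at most $N$ satisfies*
$$\int|P_M\operatorname{sgn}p|^2\ \ge\ \Big(1-\frac N{M+1}\Big)^D. \tag{1}$$
*On the grid, for $M<d/2$,*
$$\Lambda(N,M,0)\ \ge\ \Big(1-\frac N{M+1}\Big)^D\cos^{2D}\frac{\pi M}d. \tag{2}$$
*If $M\to\infty$, $M/d\to0$ and $N/M\to\rho$, then $\Lambda(N,M,0)\to(1-\rho)^D$.*

**Remark.** For images, FGSM asymptotically keeps at least a quarter of its energy below twice the bandwidth of the gradient, and a quarter is the best constant. At $M=2N$, the bounds recalled in the introduction tend to zero. The proof correlates the sign with $pK$, where $K\ge0$ is a polynomial chosen to even out the size of $p$.

### 3.2 EXPONENTIAL CONCENTRATION IS NECESSARY AND SUFFICIENT

**Theorem 2 (Transfer from FGM to FGSM).** *There is $\eta_0>0$, depending only on $D$, such that for $N\ge1$, $2N\le M\le d/4$ and $0<\eta\le\eta_0$,*
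$$c\min\Big\{1,\frac{\log(1/\eta)}N\Big\}^D\ \le\ \Lambda(N,M,\eta)\ \le\ C\min\Big\{1,\frac{\log(1/\eta)}N\Big\}^D .$$

**Remark.** The order does not depend on $M$. An image gradient can have all but a fraction $N^{-100}$ of its energy at frequencies up to $N$, while its sign has only a fraction $O(\log^2N/N^2)$ at frequencies up to $d/4$. Thus no polynomial rate of concentration for FGM implies, by itself, a constant LFC ratio for FGSM.

### 3.3 GRADIENTS WITH AN EXACT POWER LAW

The source paper assumes amplitudes proportional to $|k|^{-\alpha}$ with $\alpha\ge1$. We take $D=1$ and $\alpha=1$. Let $\mathcal G_d$ be the set of real signals with $\hat g(0)=0$ and $|\hat g(k)|=1/|k|$ for $k\ne0$.

**Theorem 3 (Power-law gradients).** *There are absolute constants $c,M_0>0$ such that the following holds for odd $d\ge4M_0$.*

1. *Every $g\in\mathcal G_d$ and every sign $s$ of $g$ satisfy $\tau_M(g)\ge1-1/M$ and $\tau_M(s)\ge c$ for $M_0\le M<d/2$.*
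2. *There is a block of at least $cd$ consecutive pixels on which every $\pm1$ pattern is the sign pattern of some $g\in\mathcal G_d$.*
3. *For some $g\in\mathcal G_d$, every sign $s$ of $g$ satisfies $\tau_M(s)\le1-c$ for all $M\le d/4$.*

**Remark.** The power law rules out the collapse in Theorem 2, but it does not make the high-frequency share of FGSM vanish. All members of $\mathcal G_d$ have the same amplitudes, so part 3 is achieved by the choice of phases.

## 4 EXAMPLES FROM TRAINING

Every nonzero signal $g$ is a gradient direction in the model of the source paper. Let
$$f(x)=\sum_{r=1}^m a_r\sigma(w_r^Tx),$$
with softplus activation $\sigma$ and fixed $a_r\in\{\pm1\}$. Start from $w_r=0$. As in Eq. (4) of that paper, run gradient descent on the squared loss of a single sample. Take the sample $(g,y)$, with $y$ larger than the initial output, and a step size $0<\gamma<1/(m\,g^Tg)$.

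Writing $\Delta=y-f(g)$, the update is
$$w_r\leftarrow w_r+\gamma\Delta\,a_r\sigma'(w_r^Tg)\,g .$$
Since $0<\sigma'<1$, one step changes $f(g)$ by less than $|\Delta|$, so $\Delta$ stays positive. After any positive number of steps we therefore have $w_r=a_rc_rg$ with $c_r>0$, and
$$\nabla f(x)=\Big(\sum_rc_r\sigma'(w_r^Tx)\Big)g$$
is a positive multiple of $g$ at every input $x$.

Wherever the loss is nonzero, FGM is thus parallel to $g$ and FGSM equals $\pm\epsilon\operatorname{sgn}g$. For a fixed number of steps, continuity preserves the signs at pixels where $g\ne0$ under every sufficiently small initialization.

## 5 CONCLUSION

We found the asymptotically exact worst-case LFC ratio of FGSM for band-limited gradients, and its order for nearly band-limited gradients. Concentration of FGM passes to FGSM in the worst case only when it is exponentially strong. These results do not describe typical gradients of deep networks. Future work could find the sharp constant for circular cut-offs, where Appendix C gives a lower bound, or for cut-offs comparable to $d$.

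## REFERENCES

Anonymous. A frequency domain analysis of gradient-based adversarial examples. Double-blind submission, n.d.

F. Bayart, O. F. Brevig, A. Haimi, J. Ortega-Cerdà, and K.-M. Perfekt. Contractive inequalities for Bergman spaces and multiplicative Hankel forms. arXiv:1701.06897, 2017.

T. Carleman. Zur Theorie der Minimalflächen. *Math. Z.*, 9, 1921.

N. I. Chernykh. Best approximation of periodic functions by trigonometric polynomials in $L_2$. *Mat. Zametki*, 2, 1967.

I. Goodfellow, J. Shlens, and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

H. Helson. Hankel forms and sums of random variables. *Studia Math.*, 176, 2006.

F. Jiang. On a family of one-dimensional oscillation inequalities. arXiv:2608.04639, 2026.

O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 129, 2001.

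H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083, 2017.

T. Miyato, A. Dai, and I. Goodfellow. Adversarial training methods for semi-supervised text classification. arXiv:1605.07725, 2016.

J. Ortega Caro et al. Local convolutions cause an implicit bias towards high frequency adversarial examples. arXiv:2006.11440, 2020.

M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 23, 1914.

W. Rudin. *Function Theory in Polydiscs*. Benjamin, 1969.

S. Steinerberger. Quantitative projections in the Sturm oscillation theorem. arXiv:1804.05779, 2018a.

S. Steinerberger. A metric Sturm–Liouville theory in two dimensions. arXiv:1809.01044, 2018b.

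J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proc. IEEE*, 54, 1966.

D. Vukotić. The isoperimetric inequality and a theorem of Hardy and Littlewood. *Amer. Math. Monthly*, 110, 2003.

D. Yin, R. Gontijo Lopes, J. Shlens, E. D. Cubuk, and J. Gilmer. A Fourier perspective on model robustness in computer vision. *NeurIPS*, 2019.

## A PROOFS

### A.1 PROOF OF THEOREM 1

The first lemma is a weighted form of the inequality of Carleman (1921). It combines restriction to the diagonal (Rudin, 1969) with the factorization argument of Vukotić (2003). Iterating such inequalities over the coordinates follows Helson (2006); see also Bayart et al. (2017).

Let $\nu$ be the uniform probability measure on the unit polydisc.

**Lemma 1.** *Let $A,B$ be polynomials on $\mathbb C^D$ and $Q$ a polynomial on $\mathbb C^D\times\mathbb C^D$. Then*
$$\int|A(\zeta)B(\zeta)|\,|Q(\zeta,\zeta)|^2\,d\nu(\zeta)\le\iint|A(z)B(w)|\,|Q(z,w)|^2,$$
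*where the right side is the average over $|z_j|=|w_j|=1$.*

*Proof.* Let $D=1$ and $A,B\neq0$. For $H=\sum_{i,j\ge0}h_{ij}z^iw^j$ with square-summable coefficients, Cauchy–Schwarz gives
$$\int|H(\zeta,\zeta)|^2d\nu=\sum_{k\ge0}\frac1{k+1}\Big|\sum_{i+j=k}h_{ij}\Big|^2\le\sum_{i,j}|h_{ij}|^2. \tag{3}$$
Replace each factor $z-a$ of $A$ or $B$ with $|a|<1$ by $1-\bar az$. This preserves the modulus on the circle and does not decrease it in the disc. We may therefore assume that $A$ and $B$ have no zeros in the open disc, so they have bounded analytic square roots. Apply (3) and Parseval's identity to $H=\sqrt{A(z)}\sqrt{B(w)}\,Q(z,w)$.

For general $D$, let $I_j$ be the following average of $|A(z)B(w)Q(z,w)^2|$. For $i\le j$, the variables $z_i,w_i$ range independently over the circle. For $i>j$, the common value $z_i=w_i$ ranges over the disc. Fixing all pairs but the $j$-th and using the case $D=1$ gives $I_{j-1}\le I_j$. Hence $I_0\le I_D$. ∎

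The next lemma supplies the test function. Its use of the trace and Hilbert–Schmidt norm of a reproducing kernel is in the spirit of Landau (1967).

**Lemma 2.** *Let $p\ne0$ be real of degree at most $N\le M$. Let $V$ be an $n$-dimensional subspace of the complex span of $\{e^{ik\cdot\theta}:k\in\{0,\dots,M-N\}^D\}$. Choose a basis $r_1,\dots,r_n$ of $V$ with $\int r_i\bar r_j|p|=\delta_{ij}$, and put*
$$K=\sum_j|r_j|^2,\qquad F=pK .$$
*Then $F$ is real of degree at most $M$, and*
$$\int|F|=n,\qquad\int F^2\le n(M+1)^D .$$

*Proof.* The degree bound and the equality are immediate. Put $z_j=e^{i\theta_j}$, and write $z^L=\prod_jz_j^L$ for an integer $L$. The functions
$$A(z)=z^Np(z),\qquad Q(z,w)=w^{M-N}\sum_jr_j(z)\overline{r_j(w)}$$
extend from the torus to polynomials. Orthonormality gives
$$\iint|A(z)A(w)|\,|Q(z,w)|^2=n .$$
On the torus $A(z)Q(z,z)=z^MF$, so $A(\zeta)Q(\zeta,\zeta)=\sum_k\hat F(k)\prod_j\zeta_j^{M+k_j}$. Lemma 1 with $B=A$ yields
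$$\sum_{|k|\le M}|\hat F(k)|^2\,W(k)\le n,\qquad W(k)=\prod_j\frac1{M+1+k_j}.$$
Since $F$ is real, $|\hat F(k)|=|\hat F(-k)|$. We may therefore replace $W(k)$ by
$$\frac{W(k)+W(-k)}2\ge\prod_j\big((M+1)^2-k_j^2\big)^{-1/2}\ge(M+1)^{-D}.\qquad∎$$

**Lemma 3.** *If $F$ is real of degree at most $M<d/2$, then $\|F\|_1\ge\cos^D(\pi M/d)\int|F|$.*

*Proof.* Treating one coordinate at a time, it suffices to take $D=1$ and $M\ge1$. The lemma of Riesz (1914) states that if $|F|$ is maximal at $\theta_0$, then
$$|F(\theta_0+h)|\ge|F(\theta_0)|\cos Mh\qquad\text{for }|h|\le\pi/(2M).$$
Hence $\max_{\mathbb T}|F|\le\sec(\pi M/d)\max_G|F|$.

Fix $h$. By Hahn–Banach, there are coefficients with $\sum_{\theta\in G}|c_\theta|\le\sec(\pi M/d)$ such that $F(h)=\sum_\theta c_\theta F(\theta)$ for all real $F$ of degree at most $M$. Apply this to every grid translate of $F$ and average. We obtain $\|F(\cdot+h)\|_1\le\sec(\pi M/d)\|F\|_1$. Now average over $h$. ∎

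**Lower bounds.** Use Lemma 2 with the whole span, so that $n=(M-N+1)^D$. Since $K\ge0$,
$$n=\int F\operatorname{sgn}p=\int F\,P_M\operatorname{sgn}p .$$
Cauchy–Schwarz gives (1). On the grid, take $p=g$. Then $sF=|F|$, and Lemma 3 gives
$$n\cos^D(\pi M/d)\le\langle s,F\rangle\le\|P_Ms\|\sqrt{n(M+1)^D}.$$
This proves (2).

**Matching example.** First let $D=1$ and $M\ge1$. Put $j=\lfloor\sqrt M\rfloor$, $q=M+1+j$ and $I=[0,2\pi N/q)$. Let $U$ be the right-continuous version of $\operatorname{sgn}\sin q\theta$, and define
$$S=U\mathbf 1_I+\mathbf 1_{I^c}.$$
This function takes the values $\pm1$ and has $2N$ jumps.

All frequencies of $U$ satisfy $|k|\ge q$, so $P_M(U\,P_j\mathbf 1_I)=0$. The $k$-th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(\pi|k|)$. Therefore
$$\|P_MS\|_{L^2(\mathbb T)}\le\|\mathbf 1_{I^c}\|_{L^2(\mathbb T)}+\|\mathbf 1_I-P_j\mathbf 1_I\|_{L^2(\mathbb T)}\le\sqrt{1-N/q}+j^{-1/2}.$$

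The restriction $s=S|_G$ has $2N'\le2N$ cyclic sign changes. Let $\xi_1,\dots,\xi_{2N'}$ be the midpoints of the corresponding pairs of adjacent pixels. For one choice of the overall sign,
$$g(\theta)=\pm\prod_i\sin\frac{\theta-\xi_i}2$$
satisfies $\operatorname{sgn}g=s$ on $G$. It is a trigonometric polynomial of degree $N'$.

Extend $s$ to a step function $S_d$, constant on the cells centered at the pixels. Up to a null set, it differs from $S$ on at most $2N$ cells, so $\int|S_d-S|^2\le8N/d$. Its Fourier coefficients are $\hat s(k)\operatorname{sinc}(\pi k/d)$, where $\operatorname{sinc}t=\sin t/t$. Hence
$$\sqrt{\tau_M(s)}\le\frac{\sqrt{1-N/q}+j^{-1/2}+\sqrt{8N/d}}{\operatorname{sinc}(\pi M/d)}\longrightarrow\sqrt{1-\rho}.$$
For general $D$, use $\prod_ig(\theta_i)$. Its sign has LFC ratio $\tau_M(s)^D$. Together with (2), this proves the limit. ∎

### A.2 PROOF OF THEOREM 2

For $0\le t<1$, let $\omega_t(\theta)=\prod_j(1-t^2)/|1-te^{i\theta_j}|^2$ be the Poisson kernel.

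**Lemma 4.** *If $R(\theta)$ has frequencies in $\{0,\dots,L\}^D$, then*
$$\int\omega_t\log|R|\ge\log|R(0)|-DL(1-t)\log2 .$$

*Proof.* By iteration, it suffices to take $D=1$ and $R(0)\ne0$. Up to a constant, $|R|$ is a product of at most $L$ factors $|1-be^{i\theta}|$ with $|b|\le1$ and $b\ne1$. The Poisson average of the logarithm of such a factor is $\log|1-bt|$. Since $\operatorname{Re}\frac{1+b}{1-b}\ge0$,
$$\Big|\frac{1-bt}{1-b}\Big|=\Big|\frac{1+t}2+\frac{1-t}2\cdot\frac{1+b}{1-b}\Big|\ge\frac{1+t}2\ge2^{-(1-t)} .$$
Take logarithms and sum over the factors. ∎

**Lower bound.** Assume $\eta\le1/2$ and $\tau_N(g)\ge1-\eta$. Write $g=p+v$ with $p=P_Ng$, so that $\|v\|\le\sqrt{2\eta}\,\|p\|$. Fix an integer $1\le\ell\le N$ and put $m=\lfloor N/\ell\rfloor$. Then $N/m\le2\ell$. Define
$$b(\theta)=m^{-D/2}\prod_j\sum_{k=0}^{m-1}e^{ik\theta_j},\qquad\Phi=|b|^2 .$$

We first find a pixel near which $v$ is small relative to $p$, as in the good-interval argument of Kovrijkine (2001). The function $\Phi$ has grid mean one. By Young's inequality, $h(a)=\langle|v|,\Phi(\cdot-a)\rangle$ satisfies $\|h\|\le\sqrt{2\eta}\,\|p\|$. So some $a\in G$ has $p(a)\ne0$ and $h(a)\le\sqrt{2\eta}\,|p(a)|$. After translating and scaling,
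$$|p(0)|=1,\qquad\langle|v|,\Phi\rangle\le\sqrt{2\eta}. \tag{4}$$

Let $V$ consist of the functions $r(\theta)=b(\theta)R(m\theta)$, where $R$ has frequencies in $\{0,\dots,\ell-1\}^D$. It has dimension $n=\ell^D$, and its frequencies lie in $\{0,\dots,N\}^D$. We claim that, for some $C_1=C_1(D)$,
$$\int|p||r|^2\ge e^{-C_1\ell}\max_{\mathbb T^D}|R|^2. \tag{5}$$

Normalize $\max|R|=1$ and put $t=1-1/m$. Since $\omega_t\le(2m)^D$, Jensen's inequality gives
$$\int|p||r|^2\ge(2m)^{-D}\exp\int\omega_t\big(\log|p|+\log\Phi+2\log|R(m\theta)|\big).$$
Apply Lemma 4 to $p\prod_je^{iN\theta_j}$ and to $b$. This gives
$$\int\omega_t\log|p|\ge-4D\ell\log2,\qquad\int\omega_t\log\Phi\ge D\log m-2D\log2 .$$
The map $\theta\mapsto m\theta$ sends the density $\omega_t$ to $\omega_{t^m}$, as one sees from Fourier coefficients. Since $t^m<1/2$, we have $\omega_{t^m}\le3^D$. As $\log|R|\le0$,
$$\int\omega_t\log|R(m\theta)|\ge3^D\int\log|R|\ge-3^DD\ell\log2 .$$
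The last step is Lemma 4 with $t=0$, after translating a maximum of $|R|$ to the origin. Combining the three estimates cancels the powers of $m$ and proves (5).

Apply Lemma 2 to $V$ with cut-off $2N$. By (5),
$$K(\theta)=\max\Big\{|r(\theta)|^2:r\in V,\ \int|p||r|^2=1\Big\}\le e^{C_1\ell}\Phi(\theta).$$
Every sign $s$ of $g$ satisfies $sp=|g|-sv\ge|p|-2|v|$. Using Lemma 3, the bound $2N\le d/4$, and (4), we get
$$\langle s,F\rangle\ge\|F\|_1-2\langle|v|,K\rangle\ge2^{-D/2}n-2\sqrt{2\eta}\,e^{C_1\ell}.$$

Choose $\ell=\min\{N,\lfloor\log(1/\eta)/(4C_1)\rfloor\}$. If $\eta_0$ is small enough, then $\ell\ge1$ and the subtracted term is at most $3\eta^{1/4}\le2^{-D/2-1}$. Hence
$$\tau_M(s)\ge\frac{\langle s,F\rangle^2}{\|F\|^2}\ge2^{-D-2}\Big(\frac\ell{2N+1}\Big)^D ,$$
which is the required lower bound.

**Upper bound.** In one dimension, put $\chi(2\pi u/d)=(-1)^u$ for $0\le u<d$. Let $J$ be any block of consecutive indices in this range. Summing a geometric series bounds the coefficients of $\chi\mathbf 1_J$ at $|k|\le d/4$ by $1/(d\cos(\pi k/d))\le\sqrt2/d$. Thus
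$$\|P_M(\chi\mathbf 1_J)\|^2\le2/d\qquad(M\le d/4). \tag{6}$$

Now let $\ell=\lceil\log_2(8D/\eta)\rceil\le C\log(1/\eta)$. If $\ell>N$, the bound $\Lambda\le1$ suffices. Otherwise put $m=\lfloor N/\ell\rfloor$, $w=d/(2m+1)\ge1$, and
$$\varphi(\theta)=\Big(\frac{\sin((2m+1)\theta/2)}{(2m+1)\sin(\theta/2)}\Big)^\ell .$$
This polynomial has degree at most $N$ and $\varphi(0)=1$, so $\|\varphi\|^2\ge1/(2N+1)$. For $0<|u|<d/2$ we have $|\varphi(2\pi u/d)|\le(w/(2|u|))^\ell$. The fraction of its energy on $|u|>w$ is therefore at most
$$\frac{2N+1}d\cdot2\cdot4^{-\ell}\sum_{u>w}\frac{w^2}{u^2}\le4^{1-\ell}\,\frac{2N+1}{2m+1}\le8\ell\,4^{-\ell}\le\frac\eta{2D}.$$

Let $p=\prod_j\varphi(\theta_j)$, and let $B$ be the cube of pixels with all $|u_j|\le w$. It contains a fraction at most $(3\ell/N)^D$ of the pixels. Correlating $p\mathbf 1_B$ with $p$ gives
$$\tau_N(p\mathbf 1_B)\ge\|p\mathbf 1_B\|^2/\|p\|^2\ge1-\eta/2 .$$
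For small $\lambda>0$, the signal $g=p\mathbf 1_B+\lambda\prod_j\chi(\theta_j)$ has no zeros and satisfies $\tau_N(g)\ge1-\eta$. Its sign equals $\prod_j\chi(\theta_j)$ outside $B$. By (6),
$$\tau_M(\operatorname{sgn}g)\le2(2/d)^D+8(3\ell/N)^D\le C\big(\log(1/\eta)/N\big)^D.\qquad∎$$

### A.3 PROOF OF THEOREM 3

**Part 1.** We have $2\le\|g\|^2\le4$ and $\|g-P_Mg\|^2\le2/M$, which gives the bound on $\tau_M(g)$. The Hausdorff–Young inequality gives $\|g\|_4\le\|\hat g\|_{\ell^{4/3}}\le C$. By Hölder's inequality, $\|g\|_1\ge\|g\|^3/\|g\|_4^2\ge c$. Finally,
$$2\|P_Ms\|\ge\langle s,P_Mg\rangle\ge\|g\|_1-\sqrt{2/M},$$
and the right side is bounded below by a positive constant for large $M_0$.

**Part 2.** We start from the member of $\mathcal G_d$ with zero phases,
$$X(\theta)=2\sum_{k=1}^{(d-1)/2}\frac{\cos k\theta}k,$$
and adjust the phases by a contraction. Summation by parts gives
$$X(\theta)=-2\log\big(2\sin(\theta/2)\big)+O(1/d)\qquad\text{on }[\pi/4,\pi/2]. \tag{7}$$
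The main term vanishes at $\pi/3$.

Let $\beta\le1/10$ be a small constant, fixed below, and assume $d\ge20/\beta$. Constants do not depend on $\beta$ until it is fixed. Let $J$ be the set of pixels within distance $\beta$ of $\pi/3$, so $|J|\ge\beta d/4$. Let $\psi$ equal one within distance $\beta$ of $\pi/3$, vanish beyond distance $2\beta$, and be linear in between. Define
$$Th(\theta)=\psi(\theta)h(\theta)-\psi(-\theta)h(-\theta),\qquad\|h\|_*=\max_k\,(1+|k|)|\hat h(k)| .$$
Then $Th$ is odd and equals $h$ on $J$. We claim that, for an absolute constant $C_0$,
$$\|Th\|_*\le C_0\beta^{-1/4}\|h\|_*,\qquad\|TX\|_*\le C_0\beta. \tag{8}$$

For the first bound, the Fourier coefficients of $\psi$ on $\mathbb T$ are $O(\beta(1+\beta|k|)^{-2})$. Its grid coefficients obey the same bound, because the aliased terms sum to $O(1/(\beta d^2))$. Hence $\|\hat\psi\|_{\ell^1}\le C$ and $\|k\hat\psi(k)\|_{\ell^4}\le C\beta^{-1/4}$. Reducing indices modulo $d$ to the range $(-d/2,d/2)$, we have
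$$(1+|k|)\,|\widehat{\psi h}(k)|\le\|h\|_*\sum_j|\hat\psi(k-j)|\Big(1+\frac{|k-j|}{1+|j|}\Big).$$
Hölder's inequality with exponents $4$ and $4/3$ gives the first bound in (8).

For the second, (7) shows that on the support of $\psi$ and its neighboring pixels, $|X|\le C\beta$ and adjacent values of $X$ differ by at most $C/d$. Adjacent values of $\psi$ differ by at most $C/(\beta d)$. So $\psi X$ has $O(\beta d)$ nonzero adjacent differences, each $O(1/d)$, and its total variation is $O(\beta)$. For $k\ne0$, the $k$-th coefficient of a grid function is at most its total variation divided by $4|k|$. The mean of $\psi X$ is also $O(\beta)$. This proves (8).

Put $r=4C_0\beta$, and fix $\beta$ so small that $r\le1/2$ and $2rC_0\beta^{-1/4}\le1/2$. Let $\mathcal B$ be the set of real odd signals $u$ with $\|u\|_*\le r$. For $u\in\mathcal B$, define a real even signal $E(u)$ of mean zero by
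$$\widehat{E(u)}(k)=\sqrt{k^{-2}-|\hat u(k)|^2}-|k|^{-1}\qquad(k\ne0).$$
The derivative of $t\mapsto\sqrt{k^{-2}-t^2}$ has modulus at most $2r$ on $[0,r/|k|]$. Thus $\|E(u)-E(u')\|_*\le2r\|u-u'\|_*$, and $E(0)=0$.

Let $v$ be the desired pattern on $J$, extended by zero. Choose $\lambda>0$ with $\|T(\lambda v)\|_*\le C_0\beta$. By (8), the map
$$u\mapsto T\big(\lambda v-X-E(u)\big)$$
is $\frac12$-Lipschitz on $\mathcal B$ and sends $0$ to a signal of norm at most $r/2$. It therefore maps $\mathcal B$ into itself and has a fixed point $u$.

Set $g=X+E(u)+u$. The fixed-point equation gives $g=\lambda v$ on $J$. Also $\hat g(0)=0$. Since $\hat u(k)$ is purely imaginary, for $k\neq0$ we have
$$|\hat g(k)|^2=\big(k^{-2}-|\hat u(k)|^2\big)+|\hat u(k)|^2=k^{-2}.$$
Hence $g\in\mathcal G_d$.

**Part 3.** Take $v=\chi\mathbf 1_J$ and put $\mu=|J|/d\ge\beta/4$. Then $\langle s,v\rangle=\|v\|^2=\mu$. By (6), for large $d$ and all $M\le d/4$,
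$$\sqrt\mu\,\|s-P_Ms\|\ge\langle s,v-P_Mv\rangle\ge\mu-\sqrt{2/d}\ge\mu/2 .$$
Since $\|s\|\le1$, it follows that $1-\tau_M(s)\ge\mu/4$. Taking $M_0$ large enough meets all the requirements on $d$. ∎

## B $l_\infty$ PGD PERTURBATIONS

Let $\delta$ be a fixed point of $l_\infty$ PGD with radius $\epsilon$ and step size $\xi>0$. Let $g\ne0$ be the loss gradient at $x+\delta$. Then
$$\delta=\operatorname{clip}_{[-\epsilon,\epsilon]}(\delta+\xi\operatorname{sgn}g),$$
which forces $\delta=\epsilon\operatorname{sgn}g$ wherever $g\ne0$. Thus $\delta/\epsilon$ is a sign of $g$, and the lower bounds of Section 3 apply whenever $g$ meets their hypotheses.

In particular, consider any differentiable model behind the filter $P_N$, attacked through the filter. Every PGD fixed point with nonzero gradient has LFC ratio at least the right side of (2).

## C OTHER SHAPES OF CUT-OFF

A simpler argument gives a weaker constant for arbitrary sets of frequencies. Suppose $g$ has no zeros on $G$ and has spectrum in $A$. If $R\neq\emptyset$ and $A+R-R\subset S$, then the projection $P_S$ onto the frequencies in $S$ satisfies
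$$\|P_S\operatorname{sgn}g\|^2\ge|R|/|S| .$$

To prove this, orthonormalize the characters in $R$ for the weight $|g|$ on the grid. Form $K$ and $F=gK$ as in Lemma 2. Then $F$ has spectrum in $S$, and $\langle\operatorname{sgn}g,F\rangle=\|F\|_1=|R|$.

For each $\theta$, there is a unit vector $r$ in this weighted space with $K(\theta)=|r(\theta)|^2$. The signal $g|r|^2$ has spectrum in $S$ and $L^1$ norm one, so its modulus is at most $|S|$. Hence $\|F\|_\infty\le|S|$ and $\|F\|^2\le|R||S|$. Cauchy–Schwarz proves the claim.

For images with circular cut-offs of radii $N\le M<d/2$, take $R$ to be the disc of radius $(M-N)/2$. As $M\to\infty$ with $N/M\to\rho$, the bound tends to $(1-\rho)^2/4$. We do not claim that this is sharp.
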